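# Worst-case Hölder exponents for completely positive factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorization heuristics for copositive programming write a completely positive $n\times n$ matrix as $X=VV^\top$, where $V$ is nonnegative with a fixed number $k$ of columns, and move $X$ by correcting $V$. Bomze, Jarre and Rendl showed that the correction is Lipschitz if $V$ is positive with full row rank, and gave a rank-deficient example with Hölder exponent $1/2$. We determine how bad the exponent can be. For all large $n$ and all $k\ge n^2/4$ we construct $V$, with $X$ in the interior of the cone, and a direction in which a step of length $\delta$ needs a correction of exact order $\delta^{1/L}$. Here $L\ge n^{c_0n^2}$ for an absolute constant $c_0>0$. The same example has approximate factors with residual of order $\delta$ whose distance from the exact $k$-column factors has order $\delta^{1/L}$. The size of $L$ is optimal up to the value of $c_0$: in the second statement for all these $k$, and in the first if $k$ is also polynomially bounded in $n$.

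**Key words:** Copositive programs, completely positive factorization, error bounds, induced matchings

## 1 Completely positive factorizations

Let $\mathcal C^*$ be the cone of completely positive $n\times n$ matrices, that is, of all products $VV^\top$ with $V\ge O$. Programs of the form

$$\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\in\mathcal C^*\}\tag{1}$$

model many NP-hard quadratic problems [6]. Bomze, Jarre and Rendl [5] proposed to attack (1) by fixing the number $k$ of columns of $V$ and taking short steps $\Delta V$. This approach relies on small changes of $X$ being realized by small changes of $V$.

They prove two results on this point. If $V>O$ and $VV^\top\succ O$, then every small $\Delta X$ is realized by a correction of size $O(\|\Delta X\|)$ [5, Corollary 2.1]. At a factor of rank one, a step $\delta\,\Delta X$ may need a correction of size $\sqrt\delta$ [5, Section 2.4].

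One might expect the square root to be the worst case, at least in the interior of $\mathcal C^*$. Without sign constraints it is, by the Powers–Størmer inequality [16]; see [10] for recent results on exponents of unconstrained factorizations. Semidefinite systems can have exponents as small as $2^{-(n-1)}$, but only if Slater's condition fails [18].

Less is known with sign constraints. Nonnegative factorizations can be locally rigid [12], and nonnegativity can create spurious local minima in low-rank recovery [19]. Shitov's universality theorem for nonsymmetric factorizations [17] suggests that small exponents occur, but we know of no published example for $VV^\top=X$ with an exponent below $1/2$. In the other direction, general error bounds for polynomial systems guarantee an exponent $2^{-O(nk)}$; see [13] and the discussion in [3]. For the choice $k=\binom{n+1}2$ of [5, Section 2.2], this is $2^{-O(n^3)}$.

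We show that for this $k$ the true worst case is $n^{-\Theta(n^2)}$, and that it occurs in the interior of the cone. Since $X$ has only $\binom{n+1}2$ distinct entries, an example that spends one entry on each squaring cannot get below $2^{-O(n^2)}$. Our main task is to raise a number to a power $n^{\Omega(1)}$ at an average cost of a constant number of entries.

### 1.1 Outline and notation

The main result is stated in Section 1.2. Section 2 constructs the examples and draws a consequence for the heuristic of [5]. Section 3 proves the matching bounds.

**Notation:** We write $e$ for the all-ones vector, $e_i$ for the unit vectors and $J$ for an all-ones matrix. The space $\mathcal S^n$ of symmetric matrices has dimension $N=\binom{n+1}2$. Norms and distances refer to the Frobenius norm, and $\ge$, $>$ are meant entrywise. The set of factors of $X$ with $k$ columns is

$$\mathcal F_k(X)=\{W\in\mathbb R_+^{n\times k}:\ WW^\top=X\}.$$

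When a real parameter tends to zero, the constants in $O$, $\Omega$ and $\Theta$ may depend on the instance.

### 1.2 Hölder exponents

Let $V\in\mathbb R^{n\times k}_+$ and $X=VV^\top$. As in [5], we consider steps $\delta D$ with $D\in\mathcal S^n$, and ask whether

$$\operatorname{dist}\big(V,\mathcal F_k(X+\delta D)\big)=O(\delta^\theta)\qquad(\delta\downarrow0).\tag{2}$$

Let $\theta_{\rm dir}(n,k)$ be the supremum of all $\theta\le1$ such that (2) holds for every $V$ and $D$ for which the left side tends to zero.

The reverse question is how far an approximate factor lies from an exact one. Let $\theta_{\rm err}(n,k)$ be the supremum of all $\theta\le 1$ such that, for every $V$,

$$\operatorname{dist}\big(W,\mathcal F_k(X)\big)=O\big(\|WW^\top-X\|^\theta\big)\qquad(W\to V,\ W\ge O).\tag{3}$$

**Theorem 1.1** *Put $B(n,k)=\big(18(1+k/n)\big)^{n^2+n+3}$ and $c_0=10^{-6}$.*

*(a) If $n$ is sufficiently large and $k\ge n^2/4$, then $\theta_{\rm dir}(n,k)$ and $\theta_{\rm err}(n,k)$ are at most $n^{-c_0n^2}$. Both bounds are witnessed by one matrix in the interior of $\mathcal C^*$.*

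*(b) For all $n$ and $k$,*
$$\theta_{\rm dir}(n,k)\ge\frac1{2B(n,k)},\qquad \theta_{\rm err}(n,k)\ge\frac1{2B(n,\min\{k,N+1\})}.$$

Since $B(n,N+1)=n^{(1+o(1))n^2}$, we obtain

$$\theta_{\rm err}(n,k)=n^{-\Theta(n^2)}\quad\text{uniformly for } k\ge n^2/4.$$

The same order holds for $\theta_{\rm dir}$ if $n^2/4\le k\le n^{O(1)}$. For $k=O(n)$ both exponents are at least $2^{-O(n^2)}$. So the worst case deteriorates when the number of columns grows from linear to quadratic.

**Remark 1.1** It matters that $k$ is fixed, as it is in the heuristic. If $X+D=UU^\top$ with $U\ge O$, then $[\sqrt{1-\delta}\,V,\sqrt\delta\,U]$ is a factor of $X+\delta D$ within $O(\sqrt\delta)$ of $[V,O]$.

## 2 Generating ill-conditioned instances

We first write down an ill-conditioned quadratic system with $\Theta(n^2)$ blocks of $n^{\Omega(1)}$ variables each. Every block then becomes one column of $V$, and every equation becomes a linear functional of $VV^\top$. Further columns cancel the unwanted changes of $VV^\top$ and move it into the interior of $\mathcal C^*$.

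### 2.1 A chain of moment curves

Let $q\ge5$ be a prime and $d=q-3$, so that $d$ is even. For $\xi\in\mathbb R^{d+2}$ put

$$f_1=\xi_{d+1}-\sum_{i=1}^{d-1}\xi_i^2,\qquad f_2=\xi_{d+2}-\xi_1\xi_{d+1}+2\sum_{i=1}^{d-1}\xi_i\xi_{i+1},\qquad f_3=\xi_1\xi_{d+2}+\sum_{i=2}^d\xi_i^2 .$$

Then

$$f_3-\xi_1f_2-\xi_1^2f_1=\sum_{i=1}^{d-1}(\xi_{i+1}-\xi_1\xi_i)^2 .$$

Hence the real solutions of $f_1=f_2=f_3=0$ form a polynomial curve $\gamma(t)$, with $\gamma_i(t)=t^i$ for $i\le d$ and $\gamma(0)=0$. Three quadratic equations thus compute a $d$-th power. We will chain these powers as in the classical examples for the Łojasiewicz inequality [3, 11].

First we homogenize. For a polynomial $f(\xi)$ of degree at most two with $f(0)=0$, define a quadratic form in $z=(z_0,\dots,z_{q-1})$ by

$$Q_f(z)=z_0^2\Big(q+f\big(\tfrac{z_1}{z_0}-1,\dots,\tfrac{z_{q-1}}{z_0}-1\big)\Big).$$

In particular $Q_0(z)=qz_0^2$. There are linear forms $\lambda_l,\mu_l$ with

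$$Q_f(z)=\sum_{l=1}^q\lambda_l(z)\mu_l(z),\qquad \lambda_l(e)=\mu_l(e)=1.\tag{4}$$

Indeed, write $f=a_0+\sum_{l<q}\xi_la_l$ with linear forms $a_l(\xi)$, and homogenize the identity

$$q+f=\sum_{l=1}^{q-1}(1+\xi_l)(1+a_l)+1\cdot\Big(1+a_0-\sum_{l=1}^{q-1}(\xi_l+a_l)\Big).$$

We fix one representation (4) for each $f$.

For $h\ge2$ and $\delta\in\mathbb R$, consider the following system in $z^1,\dots,z^h\in\mathbb R^q$:

$$\begin{aligned}
&Q_0(z^j)=q,\quad Q_{f_1}(z^j)=q,\quad Q_{f_2}(z^j)=q,\quad Q_{f_3}(z^j)=q&&(1\le j\le h),\\
&Q_0(z^1)=q&&(\text{link }0),\\
&Q_{\xi_d}(z^j)+Q_{-\xi_1}(z^{j+1})=2q&&(\text{link }j,\ 1\le j<h),\\
&Q_{\xi_d}(z^h)=q+\delta&&(\text{link }h).
\end{aligned}\tag{5}$$

We divide the equations into six *classes*: the four families in the first line, the even links and the odd links. Each class has at most $h$ equations. Thanks to the redundant link $0$, each $z^j$ occurs in exactly one equation of each class $g$, through a form that we call $Q_{g,j}$. The tuple $(Q_{1,j},\dots,Q_{6,j})$ takes at most three values as $j$ varies.

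**Lemma 2.1** *Let $L=d^h$. The solutions of (5) with all $z^j_0>0$ are exactly*
$$z^j(t)=e+\big(0,\gamma(t^{d^{j-1}})\big),\quad 1\le j\le h,\qquad\text{where } t\in\mathbb R,\ t^L=\delta .$$

**Proof.** The first line of (5) says that $z^j=e+(0,\gamma(t_j))$ for some $t_j$. The links then say that $t_{j+1}=t_j^d$ and $t_h^d=\delta$. □

### 2.2 Packing the equations – working in X space

By (4), the value of a form is a sum of $q$ products, and each product could be stored in an entry of $VV^\top$. We cannot afford $q$ private entries per equation, so entries have to be shared. Moreover, a column with many nonzero entries also creates unwanted products.

We handle the unwanted products with induced matchings. A matching in a graph is *induced* if no other edge joins two of its vertices.

**Lemma 2.2 (Alon, Moitra, Sudakov)** *If $p$ is sufficiently large and $1\le s\le\sqrt p$, there is a graph $\Gamma$ on $\{1,\dots,p\}$ that contains at least $p^2/(4s)$ edge-disjoint induced matchings with $s$ edges each.*

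**Proof.** By [1, Theorem 2.6], for a suitable integer $C$ and all large even $r$ there is a graph on $C^r$ vertices that misses $o(C^{2r})$ edges and whose edges split into at most $C^{1.1r}$ induced matchings. Take the least such $r$ with $C^r\ge p$, and an induced subgraph on $p$ vertices. It has $(\frac12-o(1))p^2$ edges, split into $O(p^{1.1})$ induced matchings. Cutting these into pieces of size $s$ leaves $O(p^{1.6})$ edges unused. □

Let $s=2q^2$, let $p$ and $\Gamma$ be as in the lemma, and put $h=\lfloor p^2s^2/8\rfloor$.

**Cells and pages.** A *colour* is an element of $\{1,\dots,6\}\times\{-,+\}\times\mathbb Z_s$. Our factor has a row $(c,a)$ for each colour $c$ and each *address* $a\in\{0,1,\dots,p\}$. A *cell* of class $g$ is a pair of rows

$$\big((g,-,\alpha),a\big),\quad\big((g,+,\beta),b\big)\qquad\text{with } ab \text{ an edge of }\Gamma .$$

We call these its left and right row. Rows with address $0$ lie in no cell. For a symmetric matrix $Y$ and a cell $\pi$, let $Y_\pi$ be the corresponding entry.

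Enumerate each matching from Lemma 2.2 once and for all as $(a_ib_i)_{i\in\mathbb Z_s}$. Together with a pair of shifts $(\alpha,\beta)\in\mathbb Z_s^2$, it defines a *page* of class $g$, consisting of the $s$ cells

$$\big((g,-,\alpha+i),a_i\big),\quad\big((g,+,\beta+i),b_i\big)\qquad(i\in\mathbb Z_s).$$

Different pages share no cell, because a cell of a page determines the matching, the index $i$ and the shifts. The $2s$ rows of a page have distinct colours. They span no cells other than those of the page, because the matching is induced. Each class has at least $p^2s/4$ pages.

**Sharing cells.** We use parity checks along the lines of a finite plane. This device is familiar from codes in which each symbol has many disjoint recovery sets [8].

Fix a bijection between $\mathbb Z_s$ and the $q^2$ points and $q^2$ nonvertical lines of $\mathbb F_q^2$. Every page then consists of *point cells* and *line cells*. For a point cell $P$ define

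$$S_P(Y)=\sum_{\ell\ni P}Y_\ell-Y_P,\tag{6}$$

where $\ell$ runs over the $q$ lines through $P$ on the same page. Each class has at least $h$ point cells. We assign to each equation of (5) its own point cell of the same class.

For each block $j$ we now define an address $\phi_j(c)$ and a linear form $z\mapsto(T_jz)_c$ for every colour $c$. For each class $g$, let $P=P(g,j)$ be the point cell of the equation containing $z^j$. Let $\ell_1,\dots,\ell_q$ be the lines through $P$, ordered by slope. Let $R_l$ consist of the line cell $\ell_l$ and the point cells on $\ell_l$ other than $P$. The sets $R_1,\dots,R_q$ are disjoint.

Write $Q_{g,j}=\sum_l\lambda_l\mu_l$ as in (4). For each cell of $R_l$, with left row $(c,a)$ and right row $(c',b)$, set

$$\phi_j(c)=a,\quad (T_jz)_c=\lambda_l(z),\qquad \phi_j(c')=b,\quad (T_jz)_{c'}=\mu_l(z).$$

For all remaining colours set $\phi_j(c)=0$ and $(T_jz)_c=z_0$.

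The linear map $T_j$ does not depend on which matchings are used. It is determined by the tuple of forms and, for each class, by two shifts and a point of $\mathbb F_q^2$. Let $\mathcal T$ be the set of all maps $T_j$, together with $T_0:z\mapsto z_0e$. We call its elements *types*. Then

$$|\mathcal T|\le3(s^2q^2)^6+1\le4^7q^{36}.$$

Every type satisfies $Te=e$. Hence the open set $\mathcal Z=\{z>0:\ Tz>0\text{ for all }T\in\mathcal T\}$ contains $e$.

**Columns.** Besides the rows $(c,a)$, we use four *leading* rows and $q$ rows for each type. The total number of rows is

$$n_0=4+12s(p+1)+q|\mathcal T|.\tag{7}$$

For a type $T$, a map $\phi$ from colours to addresses, and $z\in\mathbb R^q$, let $x(T,\phi,z)\in\mathbb R^{n_0}$ have

- the entry $z_0$ in each leading row,
- the vector $z$ in the rows of type $T$,
- the entry $(Tz)_c$ in row $(c,\phi(c))$, for each colour $c$,

and zeros elsewhere. We say that $\phi$ *selects* a cell if both of its rows have the form $(c,\phi(c))$. Put $x_j(z)=x(T_j,\phi_j,z)$.

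**Lemma 2.3** *If the point cell $P'$ is assigned to an equation of (5), then the left side of that equation equals $S_{P'}\big(\sum_jx_j(z^j)x_j(z^j)^\top\big)$.*

**Proof.** Let $g$ be the class of $P'$. Fix $j$, and put $P=P(g,j)$ and $Y=x_j(z)x_j(z)^\top$. The rows of a page span no other cells. So $Y$ equals $\lambda_l(z)\mu_l(z)$ on the cells of $R_l$ and vanishes on all other cells of class $g$.

If $P'=P$, then (6) gives $\sum_l\lambda_l\mu_l=Q_{g,j}(z)$. If $P'\ne P$ lies on some $\ell_l$ of the same page, then $l$ is unique, and the terms $Y_{\ell_l}$ and $Y_{P'}$ in (6) cancel. All other terms vanish. In the remaining cases every term of (6) is zero. Summing over $j$ proves the claim. □

### 2.3 Neutral columns – working in V space

When the columns $x_j$ move, their Gram matrix also changes in directions that the functionals $S_P$ do not see. We cancel these changes with additional columns, which must not affect (5).

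Call $(T,\phi)$ *neutral* if $S_P(xx^\top)=0$ for all point cells $P$ and all $x=x(T,\phi,z)$, $z\in\mathbb R^q$. In that case we call $x(T,\phi,z)$, $z\in\mathcal Z$, a *neutral column*. Let $\mathcal L$ be the span of the matrices $xx^\top$ over all neutral columns, and write $\equiv$ for congruence modulo $\mathcal L$. For a cell $\pi$ with rows $(c,a)$ and $(c',b)$, put

$$E_\pi=uv^\top+vu^\top,\qquad u=e_{(c,a)}-e_{(c,0)},\quad v=e_{(c',b)}-e_{(c',0)} .$$

This matrix has rank two and trace zero. It equals $1$ on $\pi$ and vanishes on all other cells.

**Lemma 2.4** *For $z\in\mathcal Z$ and $1\le j\le h$,*
$$x_j(z)x_j(z)^\top\equiv-\sum_{g=1}^6Q_{g,j}(z)\,E_{P(g,j)} .$$

**Proof.** We first show that every $x=x(T,\phi,z)$ with $z\in\mathcal Z$ satisfies

$$xx^\top\equiv\sum_\pi(xx^\top)_\pi E_\pi .\tag{8}$$

Write $x=x^0+\sum_cy_c$, where $x^0=x(T,0,z)$ and $y_c=(Tz)_c\,(e_{(c,\phi(c))}-e_{(c,0)})$. The columns $x^0$ and $x^0+y_c$ select no cell, so they are neutral. Expanding $xx^\top$ therefore gives

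$$xx^\top\equiv\sum_{\{c,c'\}}\big(y_cy_{c'}^\top+y_{c'}y_c^\top\big),$$

summed over pairs of distinct colours. If $(c,\phi(c))$ and $(c',\phi(c'))$ do not form a cell, then $x^0+y_c+y_{c'}$ is neutral too, and the corresponding term lies in $\mathcal L$. If they form a cell $\pi$, the term is $(xx^\top)_\pi E_\pi$. This proves (8).

Next take a line $\ell$ on some page. Let $\phi$ select the cell $\ell$ and the $q$ point cells on $\ell$, and let $\phi$ be zero on all other colours. For the type $T_0$, all these cells carry the value $z_0^2$. So $(T_0,\phi)$ is neutral by (6), and (8) yields

$$E_\ell+\sum_{P\in\ell}E_P\equiv O .$$

Thus $\sum_{\pi\in R_l}E_\pi\equiv-E_{P(g,j)}$ for each set $R_l$ used by block $j$ in class $g$. Now apply (8) to $x_j(z)$ and use (4). □

Let $P^*$ be the point cell of link $h$, and put $D_0=-E_{P^*}$. Then $S_{P^*}(D_0)=1$, and $S_P(D_0)=0$ for all other point cells.

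Given $k_0\ge h+\binom{n_0+1}2$, choose neutral columns $y^1,\dots,y^{k_0-h}$ such that the matrices $y^i(y^i)^\top$ span $\mathcal L$. Repetitions are allowed. Set

$$V_0=\big[x_1(e),\dots,x_h(e),y^1,\dots,y^{k_0-h}\big]\ge O .$$

The four leading rows of $V_0$ are equal and positive. For a matrix $W$ of the same size, let $\tau(W)$ be the entry of $W-V_0$ in the first column and in the row of type $T_1$ that holds $z_1$.

**Proposition 2.1** *(a) For small $|t|$ there is an analytic curve $W_0(t)\ge O$ with $W_0(0)=V_0$, $\tau(W_0(t))=t$ and*
$$W_0(t)W_0(t)^\top=V_0V_0^\top+t^LD_0 .$$

*(b) If $W\ge O$ is sufficiently close to $V_0$ and $WW^\top=V_0V_0^\top+\delta D_0$, then $\delta=\tau(W)^L$.*

**Proof.** (a) By Lemmas 2.1 and 2.4, the matrix

$$\sum_jx_j(z^j(t))\,x_j(z^j(t))^\top-\sum_jx_j(e)\,x_j(e)^\top-t^LD_0$$

lies in $\mathcal L$ for small $|t|$. It is polynomial in $t$ and vanishes at $t=0$. So it equals $\sum_ir_i(t)\,y^i(y^i)^\top$ for polynomials $r_i$ with $r_i(0)=0$. Let $W_0(t)$ have the columns $x_j(z^j(t))$ and $\sqrt{1-r_i(t)}\,y^i$.

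(b) Both $V_0V_0^\top$ and $D_0$ vanish at each pair of distinct rows of the same colour, and at each pair of rows of different types. Hence so does $WW^\top$. We may assume that $W$ is positive wherever $V_0$ is. Since $W\ge O$, each column of $W$ then has the same support as the corresponding column of $V_0$.

Write $x_T$ for the part of a vector $x$ in the rows of type $T$. All columns of $V_0$ satisfy the linear relations

$$\sum_ax_{(c,a)}=\sum_{T\in\mathcal T}(Tx_T)_c\quad\text{for each colour }c,\qquad x_i=\sum_{T\in\mathcal T}(x_T)_0\quad\text{for each leading row }i .$$

So do the vectors $u,v$ that define $D_0$. If $r^\top x=0$ is one of these relations, it follows that $r^\top WW^\top r=0$. Thus the columns of $W$ satisfy the relations as well.

Consequently each column of $W$ has the form $x(T,\phi,z)$, with the same $(T,\phi)$ as in $V_0$ and with some $z>0$. The last $k_0-h$ columns contribute nothing to any $S_P$. Apply the functionals $S_P$ to $WW^\top=V_0V_0^\top+\delta D_0$. By Lemma 2.3, the vectors $z^1,\dots,z^h$ of the first $h$ columns solve (5). Lemma 2.1 now gives $\delta=\tau(W)^L$. □

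### 2.4 Passing to the interior

The last proof used zero entries and null vectors of $V_0V_0^\top$. We remove both by bordering $V_0$ with a factor that is infinitesimally rigid; see [12] for this notion.

A *Steiner triple system* on $m$ points is a family of $K=m(m-1)/6$ triples that covers each pair of points exactly once. For $m=2^i-1\ge7$, the lines of a binary projective space form such a system. Its $m\times K$ incidence matrix $G$ satisfies

$$GG^\top=\tfrac{m-3}2I+J,\qquad \big(\tfrac13J-I\big)G=J-G .\tag{9}$$

**Lemma 2.5** *Let $V_1\in\mathbb R_+^{n_1\times k_0}$ have its first four rows equal to a positive vector $v^\top$. Let $G$ be as above, with $K\ge n_1+m$. Then there is $U\ge O$ such that*
$$V=\begin{pmatrix}V_1&U\\O&G\end{pmatrix}$$
*has the following properties.*

*(a) $VV^\top$ lies in the interior of $\mathcal C^*$.*

*(b) If $W\ge O$ is sufficiently close to $V$, and $WW^\top$ has the same last $m$ rows as $VV^\top$, then $W$ differs from $V$ only in the upper left block.*

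**Proof.** By (9), $G$ has $m$ linearly independent columns. Fix such columns, and choose $n_1$ further distinct triples $j_1,\dots,j_{n_1}$. Pick a point $a_r$ in each $j_r$, with $a_1,\dots,a_4$ distinct. This is possible by Hall's theorem, since any two triples cover at least five points. Let row $r$ of $U$ be $u_r^\top$, where

$$u_r=G^\top e_{a_r}+\eta\,e_{j_r}$$

and $\eta>0$ is small. Then $M=\binom UG$ has full row rank, and $u_r$ is supported on the triples through $a_r$.

(a) By (9), the square root of $GG^\top$ has positive entries. Splitting one of its columns gives a positive $m\times K$ factor of $GG^\top$. This factor equals $GQ$ for some orthogonal $Q$. For small $\eta$ we also have $UQ>O$. So $MM^\top$ has a positive factor of full row rank, and it is an interior point by [5, Corollary 2.1]; see also [7]. Finally, $VV^\top-MM^\top\in\mathcal C^*$.

(b) We first claim that there is a constant $C$ with

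$$\|H\|\le C\,\|GH^\top+HG^\top\|\tag{10}$$

for all $H$ that are nonnegative outside the support of $G$. These $H$ form a closed cone, so it suffices to show that $GH^\top+HG^\top=O$ forces $H=O$.

The inner product with $\frac13J-I$ gives $\langle J-G,H\rangle=0$ by (9). So $H$ vanishes outside the support of $G$. For distinct points $a,b$ of a triple $j$, entry $(a,b)$ of the equation now reads $H_{aj}+H_{bj}=0$. The three equations of each triple give $H=O$, which proves (10).

Write $W=\begin{pmatrix}W_1&U'\\Z&G+H\end{pmatrix}$, and let $w_r^\top$ and $(u_r')^\top$ be the rows of $W_1$ and $U'$. The hypothesis says that

$$GH^\top+HG^\top=-HH^\top-ZZ^\top,\qquad Zw_r+(G+H)u_r'=Gu_r\quad\text{for all } r.\tag{11}$$

Since $H$ is small, (10) and the first equation give $\|H\|\le2C\|Z\|^2$.

Put $s_r=\frac13e-e_{a_r}$. By (9), $G^\top s_r$ is the indicator vector of the triples that avoid $a_r$. Hence $s_r^\top Gu_r=0$ and $s_r^\top Gu_r'\ge0$. The second equation in (11) yields

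$$s_r^\top Zw_r\le-s_r^\top Hu_r'=O(\|Z\|^2).$$

On the other hand, $s_1+\dots+s_4\ge\frac13e$ and $Z\ge O$, so

$$\sum_{r=1}^4s_r^\top Zw_r\ \ge\ \tfrac13\big(\min_jv_j\big)\|Z\|-O\big(\|W_1-V_1\|\,\|Z\|\big).$$

For $W$ close to $V$, these two estimates force $Z=O$, and then $H=O$.

Now $Gu_r'=Gu_r$. Multiplying by $s_r^\top$ shows that $u_r'$ is also supported on the triples through $a_r$. The corresponding columns of $G$ are linearly independent, since these triples meet only in $a_r$. Thus $u_r'=u_r$. □

### 2.5 The instances

For large $n$ and $k\ge n^2/4$, an instance is generated as follows.

1. Choose a prime $q$ between $n^{1/40}$ and $2n^{1/40}$. Put $s=2q^2$, $p=\lfloor n/(30s)\rfloor$, $h=\lfloor p^2s^2/8\rfloor$ and $L=(q-3)^h$.

2. Choose the least $m=2^i-1$ with $K=m(m-1)/6\ge n$.

3. Build $V_0$ and $D_0$ as in Section 2.3, with $k_0=k-K$.

4. Append zero rows to $V_0$ to obtain $V_1$ with $n-m$ rows, and let $V$ be given by Lemma 2.5. Pad $D_0$ with zeros to obtain $D\in\mathcal S^n$.

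These steps are legitimate for large $n$. We have $s\le\sqrt p$, $m=O(\sqrt n)$ and $K=O(n)$. By (7), $n_0=(\frac25+o(1))n\le n-m$. Moreover $h=(1+o(1))n^2/7200$, so $h+\binom{n_0+1}2+K\le n^2/4$. Finally, $L$ is even and

$$L=n^{(1+o(1))n^2/288000}\ge n^{c_0n^2}.$$

**Theorem 2.1** *For these instances, $X=VV^\top$ lies in the interior of $\mathcal C^*$, and*
$$\operatorname{dist}\big(V,\mathcal F_k(X+\delta D)\big)=\Theta(\delta^{1/L})\qquad(\delta\downarrow0).$$
*Moreover, there is an analytic curve $W(t)\in\mathcal F_k(X+t^LD)$ with $W(0)=V$ and*
$$\operatorname{dist}\big(W(t),\mathcal F_k(X)\big)=\Theta(t)\qquad(t\downarrow0).$$

**Proof.** The first claim is Lemma 2.5(a). Define $W(t)$ by replacing the block $V_0$ of $V$ with $W_0(t)$, and let $\tau$ refer to this block. Then $W(t)\in\mathcal F_k(X+t^LD)$, $\tau(W(t))=t$ and $\|W(t)-V\|=O(t)$. This gives both upper estimates.

Let $W\in\mathcal F_k(X+\delta D)$ be close to $V$. By Lemma 2.5(b), its upper left block is a factor of $V_1V_1^\top$ plus the padded matrix $\delta D_0$. The appended rows of this block vanish, because the corresponding diagonal entries do. So Proposition 2.1(b) applies, and there is $r_0>0$ such that

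$$W\in\mathcal F_k(X+\delta D),\quad\|W-V\|<r_0\qquad\Longrightarrow\qquad\delta=\tau(W)^L .\tag{12}$$

For $\delta>0$, every factor of $X+\delta D$ therefore has distance at least $\min\{r_0,\delta^{1/L}\}$ from $V$. Every factor $W$ of $X$ satisfies $\tau(W)=0$ or $\|W-V\|\ge r_0$. In both cases $\|W-W(t)\|\ge t$ for small $t>0$. □

This proves Theorem 1.1(a).

### 2.6 A consequence for the factorization heuristic

With $X$ and $D$ as above, consider the program

$$\min\{\langle D,Y\rangle:\ Y-X\in\mathbb RD,\ Y\in\mathcal C^*\}.\tag{13}$$

It has the form (1). Since $D$ has trace zero, the constraints fix the trace of $Y$. So the feasible set is a bounded segment, and both (13) and its dual satisfy Slater's condition. The interior point $X$ is not optimal.

Call a step between feasible factors $W,W'\in\mathbb R_+^{n\times k}$ *acceptable* if

$$\varepsilon\,\langle D,W'W'^\top-WW^\top\rangle+(1-\varepsilon)\|W'-W\|^2\le0 .\tag{14}$$

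This says that the step is at least as good as the zero step in the quadratic subproblem of [5, Section 2.2]. In particular, global solutions of that subproblem are acceptable.

**Corollary 2.1** *Fix a sufficiently small $\varepsilon>0$. There is no nonzero acceptable step from $V$. For small $t>0$, the factor $W(t)$ has distance between $t$ and $O(t)$ from the feasible factors that are at least as good as $V$. Any sequence of acceptable steps starting at $W(t)$ needs $\Omega(t^{2-L})$ steps to move a distance $t/2$.*

**Proof.** The objective of (13) is bounded. So for small $\varepsilon$, all acceptable steps are shorter than $r_0/2$. Since $L$ is even, (12) gives the first two claims.

Let $W^{(0)}=W(t)$, and let $W^{(i)}$ be the first iterate at distance at least $t/2$ from $W^{(0)}$. For small $t$ we have $\|W^{(i)}-V\|<r_0$. By (12), the objective has then decreased by at most $t^L\|D\|^2$. Summing (14) and using the Cauchy–Schwarz inequality, we get

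$$\frac{t^2}4\le i\sum_{j<i}\|W^{(j+1)}-W^{(j)}\|^2\le i\,\frac{\varepsilon}{1-\varepsilon}\,\|D\|^2\,t^L .\qquad\square$$

## 3 Limits of ill-conditioning

The system $WW^\top=X$ has $nk$ variables but only $N$ equations. Systems of few quadratic equations have low algebraic complexity, because their Lagrange conditions are linear in the variables. This principle is due to Barvinok [2] and to Grigoriev and Pasechnik [9]. We derive the version that we need, and then remove the dependence on $k$ from the error bound.

### 3.1 A degree estimate

**Lemma 3.1** *Let $f_0,\dots,f_r$ be real polynomials in $(x,y,s)\in\mathbb R^M\times\mathbb R^{M'}\times\mathbb R$, each of degree at most two in $x$ and at most two in $(y,s)$. Assume that $f_0\ge0$, and that $\sum_{i\ge1}f_i^2$ is coercive in $(x,y)$ for each $s$. Put*
$$\psi(s)=\min\{f_0:\ x\ge0,\ f_1=\dots=f_r=0\},\qquad\nu=M'+r+2 .$$
*If $\psi(s)/s^\omega$ has a finite positive limit as $s\downarrow0$, then $\omega$ is a fraction with denominator at most $B=6^\nu\binom{M+\nu}\nu$.*

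**Proof.** For each positive integer $\kappa$ choose a generic real vector $a$ with $\|a\|\le1$. Put

$$F_\kappa=f_0+\kappa\sum_{i\ge1}f_i^2+\kappa^{-1}\|(x,y)-a\|^2,\qquad\psi_\kappa(s)=\min_{x\ge0,\ y}F_\kappa .$$

Let $\psi(s)$ be finite. Clearly $\limsup_\kappa\psi_\kappa(s)\le\psi(s)$. The minimizers therefore satisfy $\sum_{i\ge 1} f_i^2=O(1/\kappa)$. So they are bounded and their cluster points are feasible. Hence $\psi_\kappa(s)\to\psi(s)$.

A minimizer whose $x$-part has support $I$ is a critical point of $F_\kappa$ in the variables $(x_I,y)$, the other entries of $x$ being zero. Let $\mathcal K$ be the set of all complex $(x_I,y,s)$ that satisfy these critical equations. It is the fibre, over the corresponding part of $a$, of the polynomial map

$$(x_I,y,s)\mapsto(x_I,y)+\frac\kappa2\,\nabla_{x_I,y}\Big(f_0+\kappa\sum_{i\ge1}f_i^2\Big).$$

As $a$ is generic, $\dim\mathcal K\le1$ for every $I$. So the closure of the image of $\mathcal K$ under $(s,F_\kappa)$ consists of a plane curve, possibly empty, and finitely many points.

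To bound the degree of this curve, intersect it with a generic line in the plane with coordinates $(s,\sigma)$. Each intersection point has a preimage in $\mathcal K$, and the whole line has a finite preimage. Introduce variables $\mu_i$ for the values of $f_1,\dots,f_r$. The preimage is described by the equation of the line, together with

$$\nabla_{x_I,y}\big(f_0+\kappa^{-1}\|(x,y)-a\|^2\big)+2\kappa\sum_{i\ge1}\mu_i\nabla_{x_I,y}f_i=0,$$

$$\mu_i=f_i,\qquad\sigma=f_0+\kappa\sum_{i\ge1}\mu_i^2+\kappa^{-1}\|(x,y)-a\|^2,$$

where squared norms are read as polynomials.

The unknowns form two groups: $x_I$ and the $\nu$ variables $(y,\mu,s,\sigma)$. There are $|I|$ equations of bidegree at most $(1,3)$ and $\nu$ equations of bidegree at most $(2,3)$. By the multihomogeneous Bézout theorem [15], the number of isolated solutions is at most the coefficient of $\alpha^{|I|}\beta^\nu$ in $(\alpha+3\beta)^{|I|}(2\alpha+3\beta)^\nu$. This coefficient is at most $B$.

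We thus obtain complex polynomials $P_{\kappa,I}$ of degree at most $B$, with coefficient vectors of norm one, that have the following property. For each $\kappa$ and all but finitely many $s$, some $P_{\kappa,I}$ vanishes at $(s,\psi_\kappa(s))$. Along a subsequence of $\kappa$, each $P_{\kappa,I}$ converges to a nonzero polynomial $P_I$. For all small $s>0$ outside a countable set, some $P_I$ vanishes at $(s,\psi(s))$.

One fixed $P_I$ does so along a sequence $s\downarrow0$. Two distinct monomials $s^i\sigma^j$ and $s^{i'}\sigma^{j'}$ of $P_I$ must then have the same order, that is, $i+\omega j=i'+\omega j'$. This proves the claim. □

For $M\le nk$ and $\nu\le n^2+n+3$, the inequality $\binom ab\le(3a/b)^b$ gives $B\le B(n,k)$.

The function $\psi$ is semialgebraic. So for small $s>0$ it is identically $+\infty$, identically zero, or asymptotic to a positive multiple of a power of $s$ [4].

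**Corollary 3.1** *If the left side of (2) tends to zero, then (2) holds with $\theta=1/(2B(n,k))$.*

**Proof.** Apply Lemma 3.1 without $y$, with $x=W$, $f_0=\|W-V\|^2$ and the $N$ equations $WW^\top=X+sD$. Either $\psi$ vanishes for small $s$, or it has an order $\omega>0$. In the second case $\omega\ge1/B(n,k)$. □

### 3.2 An error bound for any number of columns

**Theorem 3.1** *Let $X\in\mathcal C^*$, $k'=\min\{k,N+1\}$ and $B=B(n,k')$. There are $s_0,C>0$, depending only on $X$ and $k'$, such that*
$$\operatorname{dist}\big(W,\mathcal F_k(X)\big)\le C\,\|WW^\top-X\|^{1/(2B)}$$
*for all $W\in\mathbb R_+^{n\times k}$ with $\|WW^\top-X\|\le s_0$.*

**Proof.** Put $Y=WW^\top-X$ and

$$\rho(W)^2=\sum_{(i,j):\,W_{ij}>0}(YW)_{ij}^2 .$$

Then $4\rho(W)$ is the norm of the gradient of $\Phi(W)=\|Y\|^2$ with respect to the positive entries of $W$. We claim that there are $s_0,c>0$ with

$$\rho(W)\ge c\,\|Y\|^{2-1/(2B)}\qquad\text{whenever }0<\|Y\|\le s_0 .\tag{15}$$

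First let $k=k'$. For a set $I$ of positions, let $\psi_I(s)$ be the minimum of $\sum_{(i,j)\in I}(YW)_{ij}^2$ over all $W\ge O$ supported in $I$ and all $Y\in\mathcal S^n$ with

$$Y=WW^\top-X,\qquad\|Y\|^2=s^2 .$$

This problem has the form of Lemma 3.1, with $\nu=2N+3=n^2+n+3$. Sets $I$ for which it is infeasible for small $s>0$ can be ignored.

For the other sets we use the gradient inequality of Łojasiewicz [14]. It states that near each zero of the polynomial $\Phi$ on $\mathbb R^I$, the norm $\|\nabla\Phi\|$ is at least a positive multiple of $\Phi^\vartheta$ for some $\vartheta<1$. As $\Phi$ is coercive, one such inequality holds wherever $\Phi$ is small. So $\psi_I$ is positive for small $s$ and has an order $\omega<4$. By Lemma 3.1, $\omega\le4-1/B$. There are finitely many sets $I$, and (15) follows.

Now let $k>N+1$. For each column $w_j$ of $W$, let $\rho_j^2$ be its contribution to $\rho(W)^2$. Apply Carathéodory's theorem to the vectors $(w_jw_j^\top,\rho_j^2)\in\mathcal S^n\times\mathbb R$. Their sum is a combination of at most $N+1$ of them, with coefficients $\alpha_j>0$. The columns $\sqrt{\alpha_j}\,w_j$, padded with zero columns, form a matrix with $k'$ columns and with the same $Y$ and the same $\rho$. So (15) holds with the same constants.

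The passage from (15) to an error bound is standard. Put $\varphi=\Phi^{1/(4B)}$. By (15), the gradient of $\varphi$ with respect to the positive entries has norm at least $c/B$ whenever $0<\|Y\|\le s_0$. Given $W$, let $W^*$ minimize

$$\varphi(W')+\frac c{2B}\|W'-W\|\qquad\text{over }W'\in\mathbb R_+^{n\times k}.$$

Then $\varphi(W^*)\le\varphi(W)$. If $\varphi(W^*)$ were positive, a short gradient step in the positive entries of $W^*$ would be feasible and would lower this objective. So $W^*\in\mathcal F_k(X)$. Comparison with $W'=W$ gives $\|W^*-W\|\le(2B/c)\,\varphi(W)$. □

Corollary 3.1 and Theorem 3.1 prove Theorem 1.1(b).

## 4 Summary and conclusions

With a fixed number $k\ge n^2/4$ of columns, the worst-case error bound exponent of completely positive factorization is $n^{-\Theta(n^2)}$. If $k$ is also polynomially bounded, the same is true for corrections along a straight line. Thus the positivity of $V$ in the Lipschitz result of [5] cannot be replaced by the assumption that $VV^\top$ is an interior point. Under that assumption the heuristic can still stall, or move extremely slowly, even if its subproblems are solved globally.

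These are asymptotic worst-case statements. The examples are large and highly degenerate, and they say nothing about typical instances.

Three questions remain open. The limiting behaviour of $\log(1/\theta_{\rm err})/(n^2\log n)$ is only confined to the range from $c_0$ to $1$. Our bounds do not settle the order of the exponents when $k=o(n^2)$. Finally, we do not know whether $\theta_{\rm dir}$ keeps the order $n^{-\Theta(n^2)}$ when $k$ is superpolynomial.
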